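# On the Real RAM, Polynomially Conditioned Sparse Linear Equations are Subquadratic and Dense Packing LPs are Easy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the two hypotheses on which Kyng, Wang and Zhang (SODA 2020) base their lower bounds for packing linear programs. Both assert that polynomially conditioned linear equations are hard to solve to inverse-polynomial accuracy, and both are stated for the Real RAM. We show that, at the exponents used in those lower bounds, both are false in that model, even when the machine has no floor function.

Our first main result is a Las Vegas Real RAM algorithm that solves any polynomially conditioned system with $N$ non-zeros, to inverse-polynomial accuracy, in expected time $\widetilde O(N^{5/3})$. The quadratic bound given by Conjugate Gradient has stood since 1952. To our knowledge, this is the first subquadratic bound for general systems of this kind. The algorithm combines 2-adic lifting of many right-hand sides with lattice reduction.

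Our second main result concerns dense instances. On the Real RAM, polynomially conditioned $n\times n$ systems can be solved to inverse-polynomial accuracy in time $\widetilde O(n^2)$, and every $n\times n$ packing LP can be $(1-\epsilon)$-approximated in time $n^2\operatorname{polylog}(n/\epsilon)$. Thus the conclusion of the dense lower bound fails along with its hypothesis.

Our algorithms keep many short numbers in one long register. They do not improve any bit complexity bound, and they leave the fixed point versions of the hypotheses open.

## 1 Introduction

A packing linear program (LP) is a problem
$$\max_{x\ge 0}\{c^\top x: Ax\le b\}$$
in which all entries of $A$, $b$ and $c$ are non-negative. A feasible $x$ is $(1-\epsilon)$-approximate if its value is at least $(1-\epsilon)\mathrm{OPT}$. When $A$ has $N$ non-zeros, such a solution can be found in expected time $\widetilde O(N/\epsilon)$ [AZO15]. Throughout, $\widetilde O$ hides factors polylogarithmic in the input size and in $1/\epsilon$.

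Kyng, Wang and Zhang [KWZ20] gave evidence that some polynomial dependence on $1/\epsilon$ is unavoidable, by reducing linear equations to packing LPs. One form of their dense lower bound assumes that $n\times n$ systems of condition number $n^{10}$ cannot be solved accurately in time $\widetilde O(n^{2.01})$. Their sparse lower bound assumes that systems with $N$ non-zeros and condition number $N^{1.5}$ cannot be solved accurately in time $\widetilde O(N^{1.99})$. Both assumptions concern the Real RAM, in which an exact arithmetic operation or comparison takes one step.

The sparse assumption looks especially safe. In exact arithmetic, Conjugate Gradient solves a system with $n$ unknowns in time $O(Nn)$ [HS52]. No polynomial improvement is known when $N=O(n)$, and inverting the matrix would not give one even if the matrix multiplication exponent $\omega$ were 2.

This leads to a question that does not seem to have been examined: are the hypotheses true in the model in which they are stated? A machine with a unit-cost floor function is known to be unreasonably powerful [Sch79]. We therefore allow only addition, subtraction, multiplication, division and comparison of reals. The answer is still no.

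**Our results.** Our first result breaks the quadratic bound for sparse systems.

**Theorem 1.1.** *[Informal Statement] On the Real RAM without floor, a system with $N$ non-zeros and condition number $N^{O(1)}$ can be solved to accuracy $N^{-O(1)}$ by a Las Vegas algorithm in expected time $\widetilde O(N^{5/3})$.*

The matrix may be rectangular, with arbitrary real entries and an arbitrary sparsity pattern. When $N=O(n)$, Conjugate Gradient takes time $\widetilde O(n\min(\kappa,n))$ for condition number $\kappa$. Theorem 1.1 is polynomially faster once $\kappa$ is polynomially larger than $n^{2/3}$.

Our second result removes both the assumption and the conclusion of the dense lower bound.

**Theorem 1.2.** *[Informal Statement] On the Real RAM without floor, deterministically,*

- *an $n\times n$ system with condition number $n^{O(1)}$ can be solved to accuracy $n^{-O(1)}$ in time $\widetilde O(n^2)$;*
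- *an $O(n)\times O(n)$ packing LP can be $(1-\epsilon)$-approximately solved in time $n^2\operatorname{polylog}(n/\epsilon)$.*

The first item is a short consequence of a classical packing trick. The main work of this paper is Theorem 1.1.

**Our algorithm.** The trick stores $r$ integers $v_1,\dots,v_r$ as one number $\sum_j v_j\Omega^{j-1}$, for a large $\Omega$. An integer linear map can then be applied to $r$ vectors for the price of one. Without floor, however, we pay about one comparison for each bit that we read out.

It is tempting to apply this to a block Krylov method. With $r$ vectors, such a method needs only $T\approx n/r$ products with the matrix, which cost $NT$ in packed form. But it must then read $T$ projected matrices of size $r\times r$, and their entries have grown to about $T$ bits. That is $r^2T^2\approx n^2$ bits, so the saving is cancelled exactly.

We read a single projected matrix instead. After rounding, the system becomes $Mx=c$, where $M$ is an integer matrix congruent to $I$ modulo 2. The series $\sum_t(I-M)^t$ diverges over the reals, but its first $L$ terms invert $M$ modulo $2^L$. We apply $L=\widetilde O(n/r)$ terms to a block $F$ that consists of a large multiple of $c$ and $r-1$ random short vectors. We then project to an $r\times r$ matrix, which has only $\widetilde O(nr)$ bits.

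From this matrix we seek a short integer vector $q$ for which $M^{-1}Fq$ has short rational entries. Such entries can be recovered from their residues modulo $2^L$. If $q$ involves the column containing $c$, that column dominates $Fq$, and a rescaling of $M^{-1}Fq$ approximately solves $Mx=c$. Three facts make this work.

1. A suitable $q$ with $\widetilde O(n/r)$-bit entries exists with good probability. This follows from pigeonhole and symmetry in the group $\mathbb Z^n/M\mathbb Z^n$.
2. A random projection creates no false candidates. We project all intermediate values of the product $z\mapsto Mz$, so that correctness can be checked one three-term equation at a time.
3. Lattice reduction finds $q$ in time $\widetilde O(nr^2)$, because a very weak approximation factor suffices.

The total is $\widetilde O(Nn/r+nr^2)$, and we take $r\approx N^{1/3}$.

**Discussion of our algorithm.** The packed registers of the sparse algorithm hold $\widetilde O(n)$ bits. This is comparable to the length of the determinant, and to the precision that [KWZ20] quotes for the $n$-step behavior of Conjugate Gradient. Counted in bit operations, our algorithms are slower than known ones. They also branch on the digits of intermediate values, so they give no new bound on $\omega$ or on arithmetic circuits.

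The reductions of [KWZ20] are unaffected, and that paper notes that they carry over to fixed point arithmetic. Our results show that the two formulations should not be treated as interchangeable. A bound on the condition number allows the input to be rounded to short integers, and the Real RAM can exploit this. To keep their original exponents, the hypotheses need a restriction on precision or on how real numbers are used.

### 1.1 Previous Works

Conjugate Gradient [HS52], and Wiedemann's algorithm over finite fields [Wie86], use $O(n)$ matrix-vector products. Block versions [Cop94, EGG+07] reduce the number of sequential products but not their total number. Peng and Vempala [PV21] used block Krylov methods to beat the matrix multiplication bound in bit complexity. Dereziński, Epperly and Meyer [DEM26] prove that Conjugate Gradient is optimal in its dependence on $\kappa$ among algorithms that see the matrix only through products. Our algorithms read and round the entries, so they lie outside that model.

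The closest work is Kelner's [Kel26], which solves polynomially conditioned sparse systems in $\widetilde O(Nn)$ bit operations. It builds on Dixon's $p$-adic lifting [Dix82], and uses the freedom of an approximate answer to make the modular inverse trivial. We take that idea from Kelner. Lattice reduction has been used before to shorten $p$-adic lifting, in vector rational reconstruction [BS11]. The fact that a random short vector hides a shift modulo a lattice is familiar from [Ajt96]. Our lattice routine is the LLL algorithm [LLL82], with a hierarchy of thresholds in the spirit of Schnorr's segment reduction [Sch06].

Packing several numbers into one is a form of Kronecker substitution, and its use for matrix products is old; see [Yuv76, Pan84]. Some work on fine-grained complexity with real inputs restricts the Real RAM in order to exclude such uses of unbounded precision [CVX22].

For dense LPs, Jiang, Kyng and Zöcklein [JKZ26] obtain time $n^{\omega+o(1)}\log(1/\epsilon)$. A recent manuscript gives $\omega\le 9/4$ [Ope26]. Our LP algorithm follows the scheme of [JKZ26], in which each long step consists of one matrix inversion and a fixed point iteration. Packed products let us use the plain Peaceman–Rachford iteration [LM79] in place of their coordinate method. Diakonikolas and Kornowski [DK26] study packing LPs in oracle models.

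### 1.2 Organization of the Remaining Paper

Section 2 fixes the model and proves the packing lemma. Section 3 recalls the hypotheses, states our theorems and derives their consequences. Section 4 gives the linear equation solvers. Appendix A contains the lattice reduction routine, and Appendix B the packing LP solver.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|A\|_{\max}$ for the largest absolute value of an entry. For $A$ of full column rank, $\kappa(A)=\sigma_{\max}(A)/\sigma_{\min}(A)$, and $\Pi_A$ is the orthogonal projection onto the image of $A$. Sparse matrices are given as lists of non-zeros. Floors and inequalities apply to vectors entrywise, and logarithms have base 2.

### 2.2 The Real RAM

A register holds a real number. The operations $+,-,\times,\div$ and comparison take one step [PS85], and so does drawing a random bit. Addresses are separate integers of logarithmic length. No instruction rounds a real number, takes a root, or converts a real number into an address.

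**Lemma 2.1.**

*(a) The integer $\lfloor x\rfloor$ can be computed in time $O(\log(2+|x|))$.*

*(b) Let $F\in\mathbb Z^{n\times r}$, and let $\mathcal T\in\mathbb Z^{a\times n}$ be a matrix that can be applied to a real vector in $t\ge n$ steps. Given an integer $\gamma\ge1$ with $\|\mathcal TF\|_{\max}<2^{\gamma-1}$, we can compute $\mathcal TF$ in time $O(\mathrm{nnz}(F)+t+ar\gamma)$. For fixed $F$ and $\gamma$, the first term is paid only once.*

*Proof.* For (a), find a power of two above $|x|$ by doubling, and then bisect.

For (b), let $\Omega=2^\gamma$ and apply $\mathcal T$ to the vector $F\,(1,\Omega,\dots,\Omega^{r-1})^\top$. Each output is a number $\sum_j v_j\Omega^{j-1}$, where $v$ is a row of $\mathcal TF$. Since $|v_j|\le\Omega/2-1$, the terms with $j<r$ sum to less than $\Omega^{r-1}/2$ in absolute value. So $v_r$ is the integer nearest to the output divided by $\Omega^{r-1}$, and (a) finds it in time $O(\gamma)$. Subtract its term and repeat. ∎

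### 2.3 Approximately Solving Linear Equations

Let $A\in\mathbb R^{m\times n}$ have rank $n$. The problem $\mathrm{LEA}(A,b,\epsilon)$ asks for $x$ with
$$\|Ax-\Pi_Ab\|\le\epsilon\,\|\Pi_Ab\|,$$
where $0<\epsilon\le1/2$. The definition in [KWZ20] squares both norms, which is a weaker requirement for the same $\epsilon$. As there, the algorithm is given an upper bound $K\ge\kappa(A)$.

## 3 Linear Equation Hardness Assumptions and Their Refutation

We recall the two families of hypotheses from [KWZ20]. Both refer to the Real RAM and to accuracy $\epsilon=n^{-10k}$, for a constant $k>0$.

**Definition 3.1.** $\mathrm{LTH}_k^\gamma$ states that no algorithm solves LEA in time $\widetilde O(n^\gamma)$ for all $n\times n$ matrices with $\kappa(A)\le n^k$.

**Definition 3.2.** $\mathrm{SLTH}_k^\gamma$ states that no algorithm solves LEA in time $\widetilde O(N^\gamma)$ for all matrices of full column rank with $N$ non-zeros and $\kappa(A)\le N^k$.

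We read both as covering randomized algorithms, as they must if they are to apply to randomized LP solvers such as [AZO15]. The lower bounds in [KWZ20] use $\mathrm{LTH}_{10}^{2.01}$, $\mathrm{LTH}_{1.5}^{2.372}$ and $\mathrm{SLTH}_{1.5}^{1.99}$.

All running times below are for the Real RAM of Section 2.2. In the first two theorems, $A\in\mathbb R^{m\times n}$ has rank $n$ and $N$ non-zeros, and $K\ge\kappa(A)$ is given.

**Theorem 3.1. (Sparse Equations)** *A Las Vegas algorithm solves $\mathrm{LEA}(A,b,\epsilon)$ in expected time*
$$O\big((N^{2/3}n+N\sqrt n)\log^3(NK/\epsilon)\big).$$

**Theorem 3.2. (Dense Equations)** *A deterministic algorithm solves $\mathrm{LEA}(A,b,\epsilon)$ in time $O\big((N+n^2)\log^2(NK/\epsilon)\big)$.*

**Theorem 3.3. (Dense Packing LPs)** *For $0<\epsilon\le1/2$, a deterministic algorithm $(1-\epsilon)$-approximately solves any $m\times n$ packing LP with finite optimum in time $O\big((m+n)^2\log^5((m+n)/\epsilon)\big)$.*

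**Corollary 3.1.** *$\mathrm{SLTH}_k^\gamma$ is false for every constant $k>0$ and every $\gamma\ge5/3$.*

*Proof.* Full column rank gives $n\le N$. With $K=N^k$ and $\epsilon=n^{-10k}$, the bound of Theorem 3.1 is $O(N^{5/3}\log^3N)$. ∎

**Corollary 3.2.** *$\mathrm{LTH}_k^\gamma$ is false for every constant $k>0$ and every $\gamma\ge2$. Moreover, $O(n)\times O(n)$ packing LPs can be $(1-\epsilon)$-approximately solved in time $\widetilde O(n^2\epsilon^{-\alpha})$ for every $\alpha\ge0$.*

*Proof.* Apply Theorem 3.2 with $N\le n^2$, and Theorem 3.3. ∎

**Remark 3.1.** We do not refute the *conclusion* of the sparse lower bound, that no packing LP solver runs in time $\widetilde O(N\epsilon^{-0.165})$. By [KWZ20, Corollary 3.2], that conclusion also follows from $\mathrm{SLTH}_{2/3}^{1.58}$. We leave $\mathrm{SLTH}_k^\gamma$ open for $1<\gamma<\min(1+k,5/3)$.

## 4 Algorithms

**Normalization.** Both solvers work on the following integer problem. Its input is a matrix $B\in\mathbb Z^{m\times n}$ with $N\ge\max(m,n)$ stored entries, a vector $c\in\mathbb Z^n$, and an integer $\lambda\ge2$ with $N,\|B\|_{\max},\|c\|_\infty\le2^\lambda$. The task is to find $x\in\mathbb R^n$ with
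$$\|Mx-c\|\le1,\qquad\text{where } M=I+2B^\top B.\tag{4.1}$$

**Claim 4.1.** *$\mathrm{LEA}(A,b,\epsilon)$ reduces in time $O(N\lambda)$ to one instance of (4.1) with $\lambda=O(\log(NK/\epsilon))$.*

*Proof.* Discard zero rows, and scale $A$ so that $\|A\|_{\max}=1$. Then $\|A\|\le\sqrt N$ and $\sigma_{\min}(A)\ge1/K$. Let $p=A^\top b$. If $p=0$, return 0. Otherwise scale $b$ so that $\|p\|_\infty=1$. The exact solution $x^*=(A^\top A)^{-1}p$ satisfies
$$\|x^*\|\le K^2\sqrt n,\qquad \|\Pi_Ab\|=\|Ax^*\|\ge\|p\|/\|A\|\ge N^{-1/2}.$$

Let $\Delta$ be the least power of two that is at least $10K^4N^3/\epsilon$. Put $B=\lfloor\Delta A\rfloor$, $c=\lfloor2\Delta^2p\rfloor$ and $2^\lambda=2\Delta^2$. Since $\|B/\Delta-A\|\le\sqrt N/\Delta$, the matrix $G=M/(2\Delta^2)$ satisfies $\|G-A^\top A\|\le4N/\Delta$. In particular, $\|G^{-1}\|\le2K^2$.

If $x$ satisfies (4.1), then $\|Gx-p\|\le(1+\sqrt n)/(2\Delta^2)\le N/\Delta$. Therefore
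$$\|x-x^*\|\le2K^2\Big(\frac N\Delta+\frac{4N}\Delta\|x^*\|\Big)\le\frac{10K^4N^{3/2}}\Delta .$$
It follows that $\|A(x-x^*)\|\le\epsilon/N\le\epsilon\|\Pi_Ab\|$. ∎

The matrix $M$ is symmetric, $M\succeq I$, and $M\equiv I\pmod 2$. Each of its rows has $\ell_1$ norm at most $1+2N^22^{2\lambda}\le2^{5\lambda}$. Hence $\|M\|\le2^{5\lambda}$ and $\det M\le2^{5\lambda n}$.

### 4.1 The Sparse Solver

Fix a power of two $r$ with $2\le r\le\sqrt n$, and set
$$\tau=100\lambda\lceil n/r\rceil,\qquad \Theta=2^\tau,\qquad L=230\tau,\qquad P=2^L=\Theta^{230}.$$
Note that $\tau\ge100\lambda r$, so $\Theta\ge2^{100\lambda}$. We make no attempt to optimize constants. We define four matrices.

*The modular inverse.* Let $J=\sum_{t<L}(I-M)^t$. All entries of $I-M$ are even, so
$$JM=MJ=I-(I-M)^L\equiv I\pmod P.\tag{4.2}$$
By Horner's rule, $J$ can be applied to a vector in $O(NL)$ steps.

*The right-hand sides.* Draw $g_1,\dots,g_{r-1}$ independently and uniformly from $\{0,\dots,2^{8\lambda}-1\}^n$, and let
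$$F=[\,\Theta^4c,\ g_1,\ \dots,\ g_{r-1}\,].$$
Then $\|F\|_{\max}\le2^{8\lambda}\Theta^4$. We index vectors $q\in\mathbb Z^r$ from 0, and call $q$ a *relation* if $Fq\in M\mathbb Z^n$.

*The gates.* Write $z\mapsto Mz=z+2B^\top(Bz)$ as a straight-line program that accumulates one term at a time. Its gates are the $n$ inputs, the constant 0, and $2N$ gates of the form $w=w'+\alpha w''$. Here $w'$ and $w''$ are earlier gates, and $\alpha$ is an integer with $|\alpha|\le2^{\lambda+1}$.

Let $D=\lceil2\sqrt N\rceil$. Pad the program with zero gates, and index its gates by $[D]\times[D]$. Let $\Gamma\in\mathbb Z^{D^2\times n}$ map $z$ to the vector of all gate values. Each row of $\Gamma$ has $\ell_1$ norm at most $2^{5\lambda}$, and $D^2\le16N\le2^{3\lambda}$.

*The tests.* Let $\Phi\in\mathbb Z^{r\times D^2}$ have independent rows, which are also independent of $F$. To generate a row, draw $\xi,\zeta$ independently and uniformly from $\{1,\dots,\Theta^4\}^D$, and put $\xi_i\zeta_j$ in position $(i,j)$. The product form keeps the number of random bits subquadratic.

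Finally, define
$$C=\Phi\,\Gamma JF\in\mathbb Z^{r\times r},\qquad \mathcal L=\{(\Theta^{13}q,\ y):q,y\in\mathbb Z^r,\ y\equiv Cq \pmod P\}.$$

We first show that a useful relation exists.

**Lemma 4.1.** *With probability at least $1-\frac1{10}-\frac1{16}$, there is a relation $q$ with $q_0\ne0$ and $\|q\|_\infty\le\Theta$.*

*Proof.* Let $\mathcal G=\mathbb Z^n/M\mathbb Z^n$ and $s=\lceil(r-1)/10\rceil\ge r/20$. Then $|\mathcal G|=\det M\le2^{5\lambda n}\le\Theta^s$.

Given a tuple of $r-1$ elements of $\mathcal G$, call an index $j$ *free* if every vanishing integer combination with coefficients in $[-\Theta,\Theta]$ has $j$-th coefficient zero. On any $s$ indices there are $(\Theta+1)^s>|\mathcal G|$ combinations with coefficients in $\{0,\dots,\Theta\}$. Two of them coincide, so one of those indices is not free. Thus at most $s-1<(r-1)/10$ indices are free. The $g_j$ are independent and identically distributed, so index 1 is free for $(g_1,\dots,g_{r-1})$ with probability less than $1/10$.

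Let $u=\Theta^4c$ and $u'=u-M\lfloor M^{-1}u\rfloor$. The vectors $u$ and $u'$ are equal in $\mathcal G$, and $\|u'\|_\infty\le2^{5\lambda}$. The total variation distance between $g_1$ and $g_1+u'$ is at most
$$\|u'\|_1/2^{8\lambda}\le2^{-2\lambda}\le1/16 .$$
Hence, with the stated probability, index 1 is not free for $(g_1+u,g_2,\dots,g_{r-1})$. This gives coefficients in $[-\Theta,\Theta]$, with $q_1\neq0$, such that $q_1u+\sum_{j\ge1}q_jg_j\in M\mathbb Z^n$. Take $q_0=q_1$. ∎

**Lemma 4.2.** *If $q$ is a relation with $\|q\|_\infty\le\Theta$, then $\mathcal L$ contains a vector $(\Theta^{13}q,y)$ whose entries are at most $\Theta^{14}$ in absolute value.*

*Proof.* Write $Fq=Mz$ with $z\in\mathbb Z^n$. Since $M\succeq I$,
$$\|z\|_\infty\le\|Fq\|\le\sqrt n\,r\,2^{8\lambda}\Theta^5\le2^{9\lambda}\Theta^5 .$$
By (4.2), $JFq\equiv z\pmod P$. So we may take $y=\Phi\Gamma z$, and
$$\|y\|_\infty\le D^2\,\Theta^8\,2^{5\lambda}\|z\|_\infty\le2^{17\lambda}\Theta^{13}\le\Theta^{14}.\qquad∎$$

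Next we show that every short vector of $\mathcal L$ is as useful as a relation. Call an integer $w$ *$h$-small* if there are integers $a,e$ with
$$ew\equiv a\pmod P,\qquad 1\le e\le h,\qquad |a|\le h.$$
We then call $a/e$ a *fraction of* $w$. Put $H=\Theta^{76}$.

**Lemma 4.3.** *Fix $F$. With probability at least $1-(6/\Theta)^r$ over $\Phi$, the following holds. For every $(\Theta^{13}q,y)\in\mathcal L$ of norm at most $\Theta^{16}$, all entries of $\Gamma JFq$ are $H$-small.*

*Proof.* Suppose that $u+tv$ and $u+t'v$ are both $h$-small, with fractions $a/e$ and $a'/e'$, for distinct $t,t'\in\{1,\dots,\Theta^4\}$. Then
$$ee'(t-t')\,v\equiv e'a-ea'\pmod P,$$
so $v$ is $h^2\Theta^4$-small. Consequently,

$(*)$ if $v$ is not $h^2\Theta^4$-small, then $u+tv$ is $h$-small for at most one $t\in\{1,\dots,\Theta^4\}$.

Fix $q$ with $\|q\|_\infty\le\Theta^3$, and let $w=\Gamma JFq$. Suppose that some $w_{ij}$ is not $H$-small, and consider one row $(\xi,\zeta)$ of $\Phi$.

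Apply $(*)$ to the variable $\zeta_j$, with $h=\Theta^{36}$. It shows that $v=\sum_{j'}\zeta_{j'}w_{ij'}$ is $\Theta^{36}$-small with probability at most $\Theta^{-4}$. If $v$ is not $\Theta^{36}$-small, apply $(*)$ to the variable $\xi_i$, with $h=\Theta^{16}$. It shows that the test value $\sum_{i',j'}\xi_{i'}\zeta_{j'}w_{i'j'}$ is $\Theta^{16}$-small with probability at most $\Theta^{-4}$.

The rows are independent, so all $r$ entries of $Cq$ are $\Theta^{16}$-small with probability at most $(2\Theta^{-4})^r$. There are at most $(3\Theta^3)^r$ choices of $q$, and a union bound gives total probability at most $(6/\Theta)^r$.

Finally, a vector $(\Theta^{13}q,y)\in\mathcal L$ of norm at most $\Theta^{16}$ has $\|q\|_\infty\le\Theta^3$. All entries of $Cq$ are then $\Theta^{16}$-small, with $e=1$. ∎

**Lemma 4.4.** *Suppose that $\|q\|_\infty\le\Theta^3$ and that all entries of $\Gamma JFq$ are $H$-small. Then $z=M^{-1}Fq$ can be computed exactly from $q$ in time $O(NL+n\lambda L)$.*

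*Proof.* Run the straight-line program on the input $JFq$. For each gate, choose a fraction of its value with numerator and denominator bounded by $H$. Consider a gate $w=w'+\alpha w''$, with fractions $a/e$, $a'/e'$ and $a''/e''$. The integer
$$ae'e''-a'ee''-\alpha a''ee'$$
is divisible by $P$. Its absolute value is at most $(2+2^{\lambda+1})H^3<P$, so it is zero. Thus the fractions satisfy every gate equation exactly. In the same way, a zero gate has fraction 0.

Let $z$ be the vector of fractions at the input gates. The fraction $a/e$ at the $i$-th output gate then equals $(Mz)_i$. By (4.2), the value of that gate is congruent to $(Fq)_i$ modulo $P$, and $|(Fq)_i|\le\Theta^8$. So $a-e(Fq)_i$ is a multiple of $P$ of absolute value less than $P$, and it vanishes. Hence $Mz=Fq$.

To find $z$, compute $JFq$ in $O(NL)$ steps. Its entries have $O(\lambda L)$ bits, so Lemma 2.1(a) reduces each of them modulo $P$ in time $O(\lambda L)$. Let $w$ be a reduced entry, and write $ew-a=fP$. Then
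$$\Big|\frac wP-\frac fe\Big|\le\frac H{eP}<\frac1{2eH}\le\frac1{2e^2}.$$
By Legendre's criterion, $f/e$ is a convergent of the continued fraction of $w/P$. The last convergent $f'/e'$ with $e'\le H$ is at least as close to $w/P$. Therefore $|f/e-f'/e'|<1/(ee')$, and the two are equal. This gives $a/e=w-Pf'/e'$.

Euclid's algorithm finds this convergent in $O(L)$ divisions. The product of its non-zero quotients is at most $P$, so all of its roundings together take time $O(L)$. ∎

It remains to find a short vector of $\mathcal L$ with $q_0\ne0$. For a basis $v_1,\dots,v_d$, write $v_i^*$ for the Gram–Schmidt vectors and $\mu_{ij}=\langle v_i,v_j^*\rangle/\|v_j^*\|^2$. The basis is *size-reduced* if $|\mu_{ij}|\le1/2$ for all $j<i$. The following lemma is proved in Appendix A.

**Lemma 4.5.** *Let $d\ge2$ be a power of two, and let $\beta\ge\tau\ge d\log d$ be integers. Suppose we are given a size-reduced basis of a lattice in $\mathbb R^d$, with $1\le\|v_i^*\|\le2^\beta$ for all $i$. In time $O(d^3\beta^2\log^2d\,/\,\tau)$ we can compute a size-reduced basis of the same lattice with*
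$$\|v_i^*\|\le2^\tau\|v_j^*\|\qquad\text{for all }i\le j .$$

*Proof of Theorem 3.1.* By Claim 4.1, it suffices to solve (4.1). Repeat the following steps until one repetition succeeds.

1. Draw $F$ and $\Phi$, and compute $C$ by Lemma 2.1(b) with $\mathcal T=\Phi\Gamma J$. Reduce its entries modulo $P$ into $[-P/2,P/2]$.
2. Apply Lemma 4.5, with $d=2r$ and $\beta=L$, to the basis of $\mathcal L$ that lists the $r$ vectors $(0,Pe_j)$ and then the $r$ vectors $(\Theta^{13}e_j,Ce_j)$. Here $e_j$ are the unit vectors.
3. Let $v_i=(\Theta^{13}q,y)$ be the first vector of the new basis with $q_0\ne0$. Abandon the repetition if $\|v_i\|>\Theta^{16}$.
4. Run the procedure of Lemma 4.4 to obtain $z$, and put $x=z/(q_0\Theta^4)$. Return $x$ if it satisfies (4.1).

The basis in step 2 is size-reduced, and its Gram–Schmidt norms are $P$ and $\Theta^{13}$. Also $d\log d\le2r\lambda\le\tau$. So Lemma 4.5 applies.

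*Correctness.* Any returned vector is correct, because step 4 checks it. The events of Lemmas 4.1 and 4.3 both hold with probability more than $4/5$. We show that the repetition then succeeds.

By Lemma 4.2, $\mathcal L$ contains a vector $v$ with $q_0\ne0$ and $\|v\|\le\sqrt d\,\Theta^{14}$. It is not in the span of $v_1,\dots,v_{i-1}$, so $\|v\|\ge\|v_j^*\|$ for some $j\ge i$. Since the basis is size-reduced,
$$\|v_i\|\le\sqrt d\,\max_{i'\le i}\|v_{i'}^*\|\le\sqrt d\,\Theta\,\|v_j^*\|\le d\,\Theta^{15}\le\Theta^{16}.$$
Lemmas 4.3 and 4.4 now give $Mz=Fq$. As $|q_0|\ge1$,
$$\|Mx-c\|=\frac{\big\|\sum_{j\ge1}q_jg_j\big\|}{|q_0|\,\Theta^4}\le\frac{\sqrt n\,r\,2^{8\lambda}\,\Theta^3}{\Theta^4}\le1 .$$

*Running time.* We have $L=O(\lambda n/r)$. One repetition has the following costs.

- Drawing $F$ and $\Phi$ takes time $O(\lambda nr+rD\tau+rN)=O(\lambda nr+\lambda n\sqrt N+rN)$.
- The matrix $\Phi\Gamma J$ can be applied in $O(NL+rN)$ steps, and the entries of $C$ have $O(\lambda L)$ bits. So computing and reducing $C$ takes time $O(NL+rN+r^2\lambda L)$.
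- Step 2 takes time $O(r^3L\log^2d)=O(\lambda^3nr^2)$.
- Steps 3 and 4 take time $O(NL+n\lambda L)=O(\lambda^2Nn/r)$, whether or not they succeed.

We have $rN\le Nn/r$ and $n\sqrt N\le Nn/r+nr$. So the expected total time is
$$O\big(\lambda^3(Nn/r+nr^2)\big).$$
Let $r$ be the largest power of two that is at most $\min(N^{1/3},\sqrt n)$. This gives the claimed bound when $n\ge8$. For $n<8$, use Theorem 3.2. ∎

### 4.2 The Dense Solver

Here it is enough to run Newton's iteration for the inverse [PR85] with packed products.

**Lemma 4.6.** *Let $M\in\mathbb R^{n\times n}$, and let $\lambda\ge2$ be an integer with $n,\|M\|,\|M^{-1}\|\le2^\lambda$. In time $O(n^2\lambda^2)$ we can compute a matrix $X$ with entries in $2^{-12\lambda}\mathbb Z$ such that $\|X-M^{-1}\|\le2^{-\lambda}$.*

*Proof.* Round $M$ to a matrix $M'$ on the grid $2^{-12\lambda}\mathbb Z$. Then $\|M'\|,\|M'^{-1}\|\le2^{\lambda+1}$ and $\|M'^{-1}-M^{-1}\|\le2^{1-9\lambda}$. Let $X_0=2^{-2\lambda-2}M'^\top$, and obtain $X_{t+1}$ by rounding $2X_t-X_tM'X_t$ to the grid.

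Put $\rho_t=\|I-M'X_t\|$ and $\eta=2^{1-10\lambda}$. Then
$$1-\rho_0\ge2^{-4\lambda-4}\ge4\eta,\qquad \rho_{t+1}\le\rho_t^2+\eta .$$
While $\rho_t\ge1/2$, each step multiplies $1-\rho_t$ by at least $5/4$. Afterwards $\rho_{t+1}\le\rho_t/2+\eta$. So $\rho_t\le3\eta$ after $O(\lambda)$ steps, and then $\|X_t-M^{-1}\|\le14\cdot2^{-9\lambda}\le2^{-\lambda}$.

Throughout, $\|X_t\|\le2^{\lambda+2}$. After scaling, every product is therefore a product of matrices with $O(\lambda)$-bit integer entries. By Lemma 2.1, each step takes time $O(n^2\lambda)$. ∎

*Proof of Theorem 3.2.* Apply Claim 4.1, and form $M$ in time $O(N+n^2\lambda)$ by Lemma 2.1(b). Use Lemma 4.6 with parameter $7\lambda$, and return $x=Xc$. Then $\|Mx-c\|\le2^{5\lambda}\,2^{-7\lambda}\sqrt n\,2^\lambda\le1$. ∎

## A Lattice Reduction Without Floor

In this appendix we prove Lemma 4.5. We maintain the basis, the coefficients $\mu_{ij}$ and the numbers $\|v_i^*\|^2$ exactly. Initializing them takes time $O(d^3)$. Swapping adjacent vectors, or subtracting a known multiple of one vector from a later one, takes time $O(d)$ by the update formulas of [LLL82]. The only other cost is rounding.

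Let $\ell_i=\log\|v_i^*\|$. The algorithm compares these numbers through the squared norms. Let $w(i)$ be the largest power of two dividing $i$, and put $\sigma=\lfloor2\tau/(d\log d)\rfloor\ge2$. Call a position $i<d$ *good* if
$$\ell_i-\ell_{i+1}\le w(i)\,\sigma .$$
Since $\sum_{i<d}w(i)=\frac d2\log d$, it suffices to produce a size-reduced basis in which every position is good.

An interval $I$ of indices is *size-reduced* if $|\mu_{ij}|\le1/2$ for all $j<i$ in $I$. To size-reduce $I$, process its vectors in increasing order. From each one, subtract nearest-integer multiples of the earlier vectors in $I$, in decreasing order. This does not change the Gram–Schmidt vectors.

An *exchange* at $i$ starts with $|\mu_{i+1,i}|\le1/2$. While $\ell_i-\ell_{i+1}>1$, it swaps $v_i$ and $v_{i+1}$ and then size-reduces $\{i,i+1\}$.

The procedure $\mathrm{Reduce}(I)$ takes a size-reduced dyadic interval $I$, and returns at once if $|I|=1$. Otherwise, let $i$ be the last index of the left half of $I$, so that $w(i)=|I|/2$. The procedure repeats two steps.

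1. Call Reduce on the left half and then on the right half. Size-reduce $I$.
2. If $i$ is good, return. Otherwise perform an exchange at $i$, and size-reduce $I$.

Operations inside one half change neither the Gram–Schmidt vectors nor the internal coefficients of the other half. So each call receives a size-reduced interval. By induction, it returns with the interval size-reduced and all of its internal positions good. We run $\mathrm{Reduce}(\{1,\dots,d\})$.

**Swaps and exchanges.** A swap at $i$ replaces $\|v_i^*\|^2$ by $\|v_{i+1}^*\|^2+\mu_{i+1,i}^2\|v_i^*\|^2$. The new value lies between the old $\|v_{i+1}^*\|^2$ and half the old $\|v_i^*\|^2$. The sum $\ell_i+\ell_{i+1}$ is preserved. Hence every $\ell_j$ stays in $[0,\beta]$.

Let $D_i=\ell_1+\dots+\ell_i\in[0,d\beta]$. A swap at $i$ lowers $D_i$ by some $\delta\ge1/2$ and leaves the other $D_j$ unchanged. By Cauchy–Schwarz, the new coefficient $\mu_{i+1,i}$ is at most $2^\delta$ in absolute value, so it is rounded in time $O(\delta)$. The sum of all the $\delta$ is at most $d^2\beta$. So all exchanges together take time $O(d^3\beta)$.

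An exchange at $i$ takes the difference $\ell_i-\ell_{i+1}$ from more than $w(i)\sigma\ge2$ to at most 1. It therefore lowers $D_i$ by at least $w(i)\sigma/4$. There are $d/(2w)$ positions with $w(i)=w$. The number of exchanges at these positions is thus at most
$$\frac d{2w}\cdot\frac{4d\beta}{w\sigma}=\frac{2d^2\beta}{w^2\sigma}.\tag{A.1}$$

**One size reduction.** We claim that each size reduction of $I$ inside $\mathrm{Reduce}(I)$ takes time $O(|I|^2\beta)$. Note that $\beta\ge d$.

Let $\pi_I$ be the projection orthogonal to all basis vectors preceding $I$. If $I$ is size-reduced, then $\|\pi_Iv_j\|\le\sqrt d\,2^\beta$ for $j\in I$. The matrix with rows $\pi_Iv_j$ is then a product of three factors: a unit triangular matrix with off-diagonal entries at most $1/2$ in absolute value, a diagonal matrix with entries at least 1, and a matrix with orthonormal rows. So its pseudoinverse has norm at most $d\,(3/2)^d$. It follows that any transformation between two size-reduced states of the same interval has entries $2^{O(\beta)}$.

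Since the last time $I$ was size-reduced, we have applied such a transformation either to each half of $I$ or to $\{i,i+1\}$. So $\|\pi_Iv_j\|\le2^{O(\beta)}$ for $j\in I$. All Gram–Schmidt norms are at least 1, so all coefficients inside $I$ are $2^{O(\beta)}$ in absolute value. While a vector is being reduced against already reduced vectors, each subtraction increases the bound on its coefficients by at most a constant factor. They therefore remain $2^{O(\beta+d)}=2^{O(\beta)}$.

Each of the $O(|I|^2)$ subtractions thus costs $O(\beta)$ for rounding and $O(d)$ for the update. This proves the claim.

**Total time.** Each pass through the loop at $I$ ends in an exchange or a return, and each pass makes one call to each half. So the number of passes at $I$ is one plus the number of exchanges made at $I$ and at its ancestors.

Charge to each exchange one pass at its own interval $I$ and one pass at each descendant of $I$. The size reductions in these passes cost
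$$\sum_{j\ge0}2^j\cdot O\big((|I|/2^j)^2\beta\big)=O(|I|^2\beta).$$
The uncharged passes cost $O(d^2\beta)$. By (A.1), each of the $\log d$ values of $w$ contributes $O(d^2\beta^2/\sigma)$. The total time is
$$O\big(d^3\beta+d^2\beta^2\log d/\sigma\big)=O\big(d^3\beta^2\log^2d/\tau\big).\qquad∎$$

## B Dense Packing LPs

In this appendix we prove Theorem 3.3. We use the homogeneous self-dual form of an LP [YTM94], with one matrix inversion per long step as in [JKZ26]. Each step uses the following lemma.

**Lemma B.1.** *Let $S\in\mathbb R^{\nu\times\nu}$ be skew-symmetric, and let $\lambda\ge2$ be an integer with $\nu,\|S\|\le2^\lambda$. In time $O(\nu^2\lambda^2)$ we can compute $u$ with $\|u\|=O(\nu)$ such that, for every $i$, the numbers $u_i+1$ and $(Su)_i+1$ are positive and their product is at least 4.*

*Proof.* Let $\delta=2^{-C_0\lambda}$ for a sufficiently large integer constant $C_0$. Since $\|(I+S)^{-1}\|\le1$, Lemma 4.6 gives $X$ with $\|X-(I+S)^{-1}\|\le\delta$. The matrix $2(I+S)^{-1}-I$ is orthogonal, so $Q=2X-I$ has norm at most $1+2\delta$.

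Define $f(t)=|t|+16/(|t|+4)$. Direct expansion gives
$$f(t)^2-t^2=16+\frac{16t^2}{(|t|+4)^2}\in[16,32].$$
Let $T=40\nu$ and $v_0=0$. For $t<T$, obtain $a_t$ by applying $f$ to each entry of $v_t$ and rounding up to a multiple of $\delta$. Put $v_{t+1}=Qa_t$.

We claim that $\|v_t\|^2\le33\nu t$ for $t\le T$. Indeed, if this holds for $t$, then
$$\|v_{t+1}\|^2\le\|v_t\|^2+32\nu+O(\delta\nu^2)\le\|v_t\|^2+33\nu .$$
Hence $\|a_t\|=O(\nu)$ and $\|v_T\|/T<1$. After scaling, $Q$ and $a_t$ have $O(\lambda)$-bit integer entries. By Lemma 2.1(b) with $F=Q^\top$ and $\mathcal T=a_t^\top$, each iteration takes time $O(\nu\lambda)$, after a one-time cost of $O(\nu^2)$.

Let $\bar a$ and $\bar v$ be the averages over $0\le t<T$, so that $Q\bar a=\bar v+v_T/T$. Output $u=X\bar a$. Then
$$u=\frac{\bar a+\bar v}2+\frac{v_T}{2T},\qquad Su=\frac{\bar a-\bar v}2-\frac{v_T}{2T}+e,$$
where $e=((I+S)X-I)\bar a$ has norm $O(2^\lambda\delta\nu)\le1/2$. Therefore
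$$u+\mathbf 1\ge\frac{\bar a+\bar v}2,\qquad Su+\mathbf 1\ge\frac{\bar a-\bar v}2 .$$
Each iterate satisfies $a_{t,i}\ge\sqrt{v_{t,i}^2+16}$. By convexity, $\bar a_i\ge\sqrt{\bar v_i^2+16}$. So both lower bounds are positive, and their entrywise product is at least 4. ∎

*Proof of Theorem 3.3.* Set to zero all variables with $c_i=0$, and all variables that occur in a row with $b_j=0$. Remove those variables and rows. If no variable remains, we are done.

Rescale so that $b$ and $c$ are all-ones vectors and $\min_i\max_jA_{ji}=1$. Then $1\le\mathrm{OPT}\le n$. Delete the columns with an entry above $2n/\epsilon$. This lowers the optimum by at most $\epsilon/2$ and keeps it at least 1. From now on, OPT refers to the remaining LP.

Let $\nu=m+n+1$ and
$$S=\begin{pmatrix}0&A^\top&-\mathbf 1\\-A&0&\mathbf 1\\ \mathbf 1^\top&-\mathbf 1^\top&0\end{pmatrix},\qquad g=\mathbf 1-S\mathbf 1 .$$
An optimal primal-dual pair gives $z^*=(x^*,y^*,1)\ge0$ with $Sz^*\ge0$ and $\|z^*\|_1\le2n+1$.

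We maintain vectors $z,s>0$ and a scalar $\vartheta$ such that
$$s=Sz+\vartheta g,\qquad z_is_i\ge1\ \text{ for all }i .$$
Initially $z=s=\mathbf 1$ and $\vartheta=1$. In one step, let $Z=\operatorname{diag}(z)$, apply Lemma B.1 to $ZSZ$, and set
$$z^+=\frac{Zu+z}2,\qquad s^+=\frac{SZu+s}2,\qquad \vartheta^+=\frac\vartheta2 .$$
The linear equation is preserved. Also $z_i^+=z_i(u_i+1)/2$ and $z_is_i^+\ge((ZSZu)_i+1)/2$. So both new vectors are positive, and $z_i^+s_i^+\ge1$.

By skew-symmetry,
$$s_\nu\le s^\top z^*=-z^\top Sz^*+\vartheta g^\top z^*\le\vartheta\|g\|_\infty(2n+1).$$
Write $z/z_\nu=(x,y,1)$. Since $1/z_\nu\le s_\nu$, we get $S(x,y,1)\ge-\eta\mathbf 1$ with $\eta=\vartheta^2\|g\|_\infty^2(2n+1)$. That is,
$$Ax\le(1+\eta)\mathbf 1,\qquad A^\top y\ge(1-\eta)\mathbf 1,\qquad \mathbf 1^\top x\ge\mathbf 1^\top y-\eta .$$

After $p=O(\log(\nu/\epsilon))$ steps we have $\eta\le\epsilon/6$. Weak duality gives $\mathbf 1^\top y\ge(1-\eta)\mathrm{OPT}$. So $x/(1+\eta)$ is feasible and has value at least $(1-3\eta)\mathrm{OPT}\ge(1-\epsilon/2)\mathrm{OPT}$. Taking the deleted columns into account, it is $(1-\epsilon)$-approximate for the original LP.

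Each step multiplies $\|z\|_\infty$ by $O(\nu)$ at most. We can therefore apply Lemma B.1 with $\lambda=O(p\log\nu)$ throughout. The total time is $O(p\,\nu^2\lambda^2)=O(\nu^2\log^5(\nu/\epsilon))$. ∎
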